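\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\cA{{\mathcal A}}
\def\cV{{\mathcal V}}
\def\opt{\mathop{\rm opt}}
\def\conv{\mathop{\rm conv}}
\def\aff{\mathop{\rm aff}}
\def\vol{\mathop{\rm vol}}
\newenvironment{pf}{\par\small\medskip\noindent{\it Proof.}\ }{\hfill$\diamond$\par\medskip}

\begin{document}
\mainmatter

\title{Oblivious Max-Flow in a Near-Linear Number of Augmentations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Oblivious max-flow}
\institute{}
\maketitle

\begin{abstract}
The Edmonds-Karp rule selects augmenting paths obliviously: it sees which capacity constraints are tight, but never a capacity or a flow value. It needs quadratically many augmentations in the worst case. We show that, on a directed graph or regular space with $n$ elements and integral capacities at most $U$, an oblivious rule can reach a maximum flow in $O(n\log(nU))$ augmentations. This is optimal up to the logarithm, and it extends to circuit augmentation in arbitrary linear programs. A second oblivious rule runs in polynomial time and halves the optimality gap every $O(n^{4/3}\log^{1/3}n)$ augmentations, for all real capacities.
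\end{abstract}

\section{Introduction}\label{sec:intro}
Let $G=(V,E)$ be a directed graph with $n$ edges and incidence matrix $A$, and let the edge $r$ lead from the sink $t$ back to the source $s$. Given capacities $c_j\geq 0$ on the other edges, the method of Ford and Fulkerson~\cite{FF56} approaches the problem
$$
  \max f_r \quad\mbox{s.t.}\quad Af=0,\;\; 0\leq f_j\leq c_j \;\;(j\neq r)
$$
by repeatedly selecting an augmenting path and sending as much flow along it as possible. Edmonds and Karp~\cite{EK72} analyzed two selection rules. Paths with the fewest edges lead to at most $|V|\cdot|E|$ augmentations (see also Dinic~\cite{Din70}), and Zadeh~\cite{Zad72} showed that this order is attained with polynomially bounded integral capacities. Paths of largest residual capacity lead to only $O(n\log(nU))$ augmentations if the capacities are integers bounded by $U$.

The two rules use very different information. The second one reads the numbers. The first one only needs to be told which edges are empty and which are full. We call a rule \emph{oblivious} if this is all it ever learns about the capacities and the flow.

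\medskip
Faigle, Kern and Peis~\cite{FKP12} carried the first rule over to Minty's model~\cite{Min66} of flows in regular spaces, where $A$ is any totally unimodular matrix, and obtained the bound $n^2$. This bound also follows from an unpublished theorem of Bland (see De Loera, Hemmecke and Lee~\cite{DHL15}). In~\cite{FKP18} they asked more generally which preference rules on paths make augmentation efficient, and gave conditions for a quadratic bound. A linear bound is classical for $(s,t)$-planar graphs~\cite{FF56,MP10}. For general graphs with polynomially bounded capacities, however, we know of no earlier oblivious rule that improves on the order $|V|\cdot|E|$. The modern fast algorithms, including those based on augmenting paths, compute with the capacities~\cite{BBST24,CKL22}.

\medskip
We show that the numbers are not needed: \emph{an oblivious rule achieves the bound $O(n\log(nU))$ in every regular space} (Theorem~\ref{t.main}). Since $n-1$ parallel edges require $n-1$ augmentations, only the logarithm can be improved. The proof applies to every linear program (Theorem~\ref{t.lp}). This first rule is expensive to evaluate. We therefore also give a polynomial-time oblivious rule, which needs $O(n^{4/3}\log^{1/3}n\,\log(nU))$ augmentations (Theorem~\ref{t.poly}). Both rules are deterministic and select shortest paths, with lengths that are inferred from the earlier bottlenecks. Their analysis uses the fact that all these bottlenecks come from one and the same capacity vector. Without this fact, no rule can improve on $|V|\cdot|E|$ (Proposition~\ref{p.game}).

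\medskip
The first rule is a center-of-gravity method~\cite{Lev65,New65}. Applying a cutting-plane method to the unknown data of a problem is an idea found in Bei, Chen and Zhang~\cite{BCZ15}, whose algorithms may query arbitrary points. Measuring volume against a lattice, in order to control drops in dimension, follows Jiang~\cite{Jia21}. Reciprocal residual capacities serve as lengths in minimum ratio canceling (see~\cite{MS00}). The second rule adapts the entropy argument behind Winnow~\cite{Lit88} and totally corrective boosting~\cite{WLR06}. The difficulty particular to our setting is that the rule neither chooses nor observes the amount of an augmentation, so it cannot tell a useful step from a negligible one.

\section{Regular spaces}\label{sec:regular}
Let $E=\{1,\ldots,n\}$ with $n\geq2$, and let $\cV\subseteq\R^E$ be a linear subspace. The nonzero vectors of $\cV$ with inclusionwise minimal support are \emph{elementary}. Those among them with components in $\{-1,0,+1\}$ are \emph{primitive}. The space is \emph{regular} if it is the kernel of a totally unimodular matrix. In that case every elementary vector is a multiple of a primitive one. We say that $x$ \emph{conforms} to $y$ if $x_j\neq0$ implies $x_jy_j>0$. The following fact is standard~\cite{Roc69,Tut71}.

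\begin{lemma}\label{l.conformal}
Every $y\in\cV$ is a sum of elementary vectors conforming to $y$. If $\cV$ is regular, $y$ is thus a nonnegative combination of primitive vectors conforming to $y$.
\end{lemma}

Except in Section~\ref{sec:lp}, $\cV$ will be regular. Fix $r\in E$ and put $E'=E\setminus\{r\}$. We assume that the $r$th unit vector is not in $\cV$, since the problem is unbounded otherwise. For a capacity $c\in\R_+^{E'}$, a \emph{flow} $f\in\cV$ is \emph{feasible} if $0\leq f_j\leq c_j$ for all $j\in E'$. We put
$$
   \opt(c)=\max\{f_r\mid f \mbox{ is feasible for } c\}
$$
and call $\opt(c)-f_r$ the \emph{gap} of $f$. The function $\opt$ is concave, because the feasible pairs $(c,f)$ form a convex set. Lemma~\ref{l.conformal} yields $\opt(c)\leq\sum_jc_j$.

\medskip
Each $j\in E'$ gives rise to two opposite \emph{arcs}, the forward arc $(j,+1)$ and the backward arc $(j,-1)$. Let $\cA$ be the set of all $2(n-1)$ arcs. For $a=(j,\sigma)$ and $y\in\R^E$ we write $y_a=\sigma y_j$. The \emph{residual capacity} of $a$ is
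$$
  \rho_a(c,f)=\begin{cases}c_j-f_j&\mbox{if }\sigma=+1,\\ f_j&\mbox{if }\sigma=-1.\end{cases}
$$
So $\rho_a(c,f+y)=\rho_a(c,f)-y_a$, and $f$ is feasible exactly when all residual capacities are nonnegative. An arc of residual capacity $0$ is \emph{blocked}.

A \emph{path} is a primitive vector $P$ with $P_r=1$. We write $a\in P$ if $P_a>0$. The path is \emph{augmenting} if it contains no blocked arc. An \emph{augmentation} replaces $f$ by $f+\alpha P$, where the \emph{amount} is $\alpha=\min_{a\in P}\rho_a(c,f)$. By Lemma~\ref{l.conformal}, a feasible flow is optimal if and only if it has no augmenting path (cf.~\cite[Theorem~1]{FKP12}). We always start with $f=0$. If $c$ is integral, all flows that occur are integral, and each non-optimal one has gap at least $1$.

\section{Oblivious rules}\label{sec:oblivious}
Let $P^k$ be the path of the $k$th augmentation and $Z^k$ the set of arcs that are blocked after it, with $Z^0$ the initial blocked set. The \emph{history} at time $k$ is
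$$
   (Z^0,P^1,Z^1,\ldots,P^k,Z^k).
$$
An \emph{oblivious rule} selects the augmenting path $P^{k+1}$ as a function of $\cV$, $r$ and the history. Note that $Z^k$ determines whether the current flow is optimal.

Fix an ordering of $\cA$, and let the \emph{bottleneck} $b_k$ be the first arc of $P^k$ that lies in $Z^k$. Given the history, define for every $c\in\R^{E'}$
\begin{equation}\label{eq.linear}
   f^0(c)=0,\qquad f^k(c)=f^{k-1}(c)+\rho_{b_k}\big(c,f^{k-1}(c)\big)\,P^k .
\end{equation}
Each $f^k$ is a \emph{linear} map. Call a capacity $c$ \emph{consistent} with the history if augmentation along $P^1,\ldots,P^k$ under $c$ produces the blocked sets $Z^0,\ldots,Z^k$. For such a $c$, the $i$th amount equals the residual capacity of $b_i$ just before the $i$th augmentation. Hence $f^k(c)$ is the flow that is actually reached.

\medskip
Both of our rules compute estimates $u_a\in[0,\infty]$ of the residual capacities and select a \emph{$u$-shortest} path, \emph{i.e.}, a path $P$ minimizing the length $\sum_{a\in P}1/u_a$. Here $1/0=\infty$ and $1/\infty=0$. We write $x^+=\max\{x,0\}$.

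\begin{lemma}\label{l.short}
Let $y\in\cV$ satisfy $\beta:=y_r-\sum_{a\in\cA}(y_a-u_a)^+>0$. Then a $u$-shortest path has length at most $(n-1)/\beta$. In particular, $u_a>\beta/n$ holds for each of its arcs.
\end{lemma}

\begin{pf}
Let $\lambda>0$ be a real number such that every path has length at least $\lambda$. This remains true for the truncated arc lengths $\ell_a=\min\{1/u_a,\lambda\}$. Decompose $y$ as in Lemma~\ref{l.conformal}. The coefficients of the paths add up to $y_r$, and the coefficients of the paths containing $a$ add up to at most $y_a^+$. At most $n-1$ arcs have $y_a>0$. Therefore
$$
  \lambda y_r\;\leq\sum_{a:\,y_a>0}\ell_ay_a\;\leq\sum_{a:\,y_a>0}\big(1+\lambda(y_a-u_a)^+\big)\;\leq\; n-1+\lambda(y_r-\beta),
$$
which gives $\lambda\leq(n-1)/\beta$.
\end{pf}

\section{Centroid augmentation}\label{sec:centroid}
The main theorem reads as follows.

\begin{theorem}\label{t.main}
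There is a deterministic oblivious rule with which the Ford-Fulkerson method finds a maximum flow in $O(n\log(nU))$ augmentations, for every regular space on $n$ elements, every $U\geq1$ and all capacities in $\{0,1,\ldots,U\}$. The rule does not need to know $U$.
\end{theorem}

The plan is to associate with the history a polytope that records both the possible capacities and their gaps, and to cut off its centroid with each augmentation. This polytope may lose dimension, so we first fix a suitable measure of its size.

\subsection{Normalized volume}
Let $\pi:\R^l\times\R^m\to\R^l$ be the projection. Call a nonempty polytope $Q\subseteq\R^l\times\R^m$ \emph{admissible} if $\pi(Q)$ has integral vertices and
$$
   \aff Q=(\aff\pi(Q))\times\R^m .
$$
Then $\aff Q$ is spanned by integral points. Let $\vol$ be the Lebesgue measure on $\aff Q$, scaled so that a fundamental cell of the lattice $\Z^{l+m}\cap\aff Q$ has measure $1$. Put
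$$
   \nu(Q)=(\dim Q)!\,\vol(Q).
$$
For lattice polytopes, the next lemma is well known.

\begin{lemma}\label{l.volume}
If $Q'\subseteq Q$ are admissible, then $\nu(Q')\leq\nu(Q)$, also when the dimensions differ.
\end{lemma}

\begin{pf}
We use induction on $\dim Q-\dim Q'$. The case of equal dimensions is clear. Otherwise $\pi(Q)$ has a vertex $c\in\Z^l$ outside $\aff\pi(Q')$. Choose $(c,p)\in Q$. The pyramid $Q''=\conv(Q'\cup\{(c,p)\})\subseteq Q$ is admissible, and the volume formula for pyramids gives $\nu(Q'')=h\,\nu(Q')$. Here $h$ is the distance of the apex from $\aff Q'$, measured in units of the distance between consecutive lattice hyperplanes of $\aff Q''$ parallel to $\aff Q'$.

Since $\aff Q'$ is invariant under translation by $\{0\}\times\R^m$, the apex has the same distance as the integral point $(c,0)\in\aff Q''$. So $h$ is a positive integer, and $\nu(Q')\leq\nu(Q'')\leq\nu(Q)$.
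\end{pf}

The \emph{centroid} of $Q$ is taken with respect to $\vol$. We will use Gr\"unbaum's theorem~\cite{Gru60}: a closed halfspace that contains the centroid of a convex body contains at least the fraction $1/e$ of its volume.

\subsection{The candidate polytope}\label{sec:candidates}
Fix an integer $M\geq n$, which serves as a guess for $U$. Given the history at time $k$, let $\varphi_k(c)$ be the $r$th component of $f^k(c)$. This is a linear function of $c$. The set of \emph{candidates} is
$$
  C_k=\{c\in\{0,\ldots,M\}^{E'}\mid c\mbox{ is consistent and }\opt(c)-\varphi_k(c)\geq1\}.
$$
With each candidate we record all chains of $n$ numbers between its current value and its optimal value:
$$
  Q_k=\conv\{(c,p)\in C_k\times\R^n\mid \varphi_k(c)\leq p_1\leq p_2\leq\ldots\leq p_n\leq\opt(c)\}.
$$
Augmentations increase the flow value under every consistent capacity. Hence $C_{k+1}\subseteq C_k$ and $Q_{k+1}\subseteq Q_k$.

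The chains belonging to one candidate $c$ form a simplex of volume $(\opt(c)-\varphi_k(c))^n/n!\geq1/n!$. So a nonempty $Q_k$ is admissible. It contains such a simplex and lies in the cube $[0,nM]^{2n-1}$, and Lemma~\ref{l.volume} yields
\begin{equation}\label{eq.range}
   1\;\leq\;\nu(Q_k)\;\leq\;(2n-1)!\,(nM)^{2n-1}.
\end{equation}

Since $f^k$ is linear and $\opt$ is concave, every point $(c,p)\in Q_k$ inherits the following properties from the candidates:
$$
\begin{array}{cl}
(a)& f^k(c)\mbox{ is feasible for $c$, and }\rho_a(c,f^k(c))=0\mbox{ for all }a\in Z^k;\\
(b)& \varphi_k(c)\leq p_1\leq\ldots\leq p_n\leq\opt(c);\\
(c)& \opt(c)-\varphi_k(c)\geq1.
\end{array}
$$

The \emph{centroid rule} starts with $M=n$ and repeats the following steps while the flow is not optimal.
\begin{enumerate}
\item As long as $C_k$ is empty, replace $M$ by $M^2$ and recompute $C_k$.
\item Determine the centroid $(\bar c,\bar p)$ of $Q_k$ and put $u_a=\rho_a(\bar c,f^k(\bar c))$ for all $a\in\cA$.
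\item Augment along a $u$-shortest path $P^{k+1}$.
\end{enumerate}
All these objects depend only on $\cV$, $r$ and the history. So the rule is oblivious.

\begin{lemma}\label{l.cut}
The path $P^{k+1}$ is augmenting. Whichever of its arcs becomes the bottleneck, one has $\varphi_{k+1}(\bar c)>\bar p_1$.
\end{lemma}

\begin{pf}
Put $\gamma=\opt(\bar c)-\varphi_k(\bar c)$, which is positive by (c). Replace $(c,p)$ by the linear coordinates $(c,z)$ with
$$
   z_1=p_1-\varphi_k(c)\quad\mbox{and}\quad z_i=p_i-p_{i-1}\quad(i=2,\ldots,n).
$$
In these coordinates, $Q_k$ is the convex hull of the points with $c\in C_k$, $z\geq0$ and $z_1+\ldots+z_n\leq\opt(c)-\varphi_k(c)$. It is therefore invariant under permutations of $z_1,\ldots,z_n$, and so is its centroid. With (b) we obtain
$$
   \bar p_1-\varphi_k(\bar c)=\frac{\bar p_n-\varphi_k(\bar c)}{n}\leq\frac{\gamma}{n}.
$$

Let $f^*$ be an optimal flow for $\bar c$ and put $y=f^*-f^k(\bar c)$. Then $y_r=\gamma$ and $y_a\leq u_a$ for all arcs. By Lemma~\ref{l.short}, every arc $a\in P^{k+1}$ has $u_a>\gamma/n$. In view of (a), the path avoids $Z^k$ and is thus augmenting. Finally, (\ref{eq.linear}) gives
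$$
   \varphi_{k+1}(\bar c)=\varphi_k(\bar c)+u_{b_{k+1}}>\varphi_k(\bar c)+\gamma/n\geq\bar p_1 .
$$
\end{pf}

Observe that $\bar c$ need not be consistent with the new history. The proof only evaluates the linear function $\varphi_{k+1}$ at this point.

\paragraph{Proof of Theorem~\ref{t.main}.}
Consider an augmentation that is made with the value $M$ and leaves $Q_{k+1}$ nonempty. By (b), $Q_{k+1}$ lies in the halfspace $\varphi_{k+1}(c)\leq p_1$. By Lemma~\ref{l.cut}, the centroid of $Q_k$ lies strictly on the other side. Gr\"unbaum's theorem and Lemma~\ref{l.volume} now show that
\begin{itemize}
\item[(i)] either $\dim Q_{k+1}=\dim Q_k$ and $\nu(Q_{k+1})\leq(1-1/e)\,\nu(Q_k)$,
\item[(ii)] or $\dim Q_{k+1}<\dim Q_k$ and $\nu(Q_{k+1})\leq\nu(Q_k)$.
\end{itemize}
Case (ii) occurs at most $n-1$ times. By (\ref{eq.range}), case (i) occurs $O(n\log(nM))$ times. Since $M\geq n$, only $O(n\log M)$ augmentations are made with the value $M$.

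\medskip
Once $M\geq U$, the true capacity is a candidate for as long as the flow is not optimal, and $M$ is not increased again. So $M$ never exceeds $\max\{n,U^2\}$. The successive values of $\log M$ double, and the total number of augmentations is $O(n\log(nU))$.\hfill$\diamond$

\subsection{Linear programs}\label{sec:lp}
Let now $A$ be any integral matrix with $n$ columns, and let $\Delta\geq1$ be an integer bounding the absolute values of its subdeterminants. For $d\in\Z^n\setminus\{0\}$ consider
\begin{equation}\label{eq.lp}
   \max\{d^Tf\mid Af=0,\;0\leq f\leq c\}.
\end{equation}
A \emph{circuit augmentation} moves as far as possible along an elementary vector $g\in\ker A$ with $d^Tg>0$. An oblivious rule knows $A$ and $d$ and observes which bounds are tight. Steepest descent is such a rule. Bland's bound for it is $n$ times the number of distinct positive ratios $d^Tg/\|g\|_1$ of elementary vectors. Deepest descent has a near-linear bound, but it reads the numbers (see~\cite{DHL15} for both).

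\begin{theorem}\label{t.lp}
There is a deterministic oblivious rule that solves (\ref{eq.lp}) from $f=0$ in $O(n\log(nU\Delta\|d\|_1))$ circuit augmentations, for every $U\geq 1$ and all $c\in\{0,\ldots,U\}^n$.
\end{theorem}

\begin{pf}
Let $\varphi(f)=\Delta^2d^Tf$ take the role of $f_r$, also in the definitions of $\opt$ and $\varphi_k$, and put $E'=E$. A path is now an elementary vector $P$ with $\varphi(P)=1$, and its length is $\sum_{a\in P}P_a/u_a$. In (\ref{eq.linear}) we divide the residual capacity by $P^k_{b_k}$. Then $f^k$ is still linear and gives the actual flow for consistent capacities.

Suppose that $y\in\ker A$ satisfies $\varphi(y)=\gamma>0$ and $y_a\leq u_a$ for all arcs. In the decomposition of Lemma~\ref{l.conformal}, write the summands of positive value as $\kappa_iR^i$ with paths $R^i$. Then $\sum_i\kappa_i\geq\gamma$. The lengths of the $R^i$, weighted by the $\kappa_i$, add up to at most $\sum_{a:\,y_a>0}y_a/u_a\leq n$. So a $u$-shortest path $P$ has length at most $n/\gamma$, and $u_a/P_a>\gamma/(n+1)$ for all $a\in P$.

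Consequently, Lemma~\ref{l.cut} and its proof remain valid if $Q_k$ is defined with chains of $n+1$ numbers. Now $Q_k$ lies in the cube $[0,\Delta^2\|d\|_1M]^{2n+1}$. We start with $M=n\Delta\|d\|_1$. As before, for each value of $M$ the set $C_k$ is empty after $O(n\log M)$ augmentations.

Whenever $C_k$ is empty, we augment along paths supported on $\{j\mid 0<f_j<c_j\}$ for as long as there are any. Each such step shrinks this set, so there are at most $n$ of them. Afterwards $\varphi$ vanishes on all elementary vectors supported on the set. Hence $\varphi$ is constant on the smallest face containing $f$, and $\varphi(f)$ is the value of a vertex. If $f$ is not optimal, we square $M$ and continue.

If $M\geq U$, the emptiness of $C_k$ means that the true gap is less than $1$. By Cramer's rule, the coordinates of each vertex have a common denominator of at most $\Delta$. So distinct values of $\varphi$ at vertices differ by at least $1$, and $f$ is optimal. Summation over $M$ finishes the proof.
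\end{pf}

\section{Entropy augmentation}\label{sec:entropy}
The polytope $Q_k$ is defined through integer points, and we do not know how to evaluate the centroid rule in polynomial time. Our second rule only solves linear programs. Let $\cV$ again be regular, given as the kernel of a totally unimodular matrix of rank $L$. Every path then has at most $L$ arcs.

\begin{theorem}\label{t.poly}
There is a deterministic oblivious rule that selects each path in time polynomial in $n$ and has the following property. For all real capacities and all $0<\varepsilon\leq1/2$, the flow value is at least $(1-\varepsilon)\opt(c)$ after
$$
   O\Big(n\cdot\min\big\{(n\log n)^{1/3},\;\sqrt{L}\,\log n\big\}\cdot\log(1/\varepsilon)\Big)
$$
augmentations. For capacities in $\{0,\ldots,U\}$, the choice $\varepsilon=1/(nU)$ yields a maximum flow.
\end{theorem}

\subsection{Estimating the amounts}
Put $N=16n$ and $\Lambda=32\lceil\log_2N\rceil$. Let $\Gamma$ be the least integer with $\Gamma\geq\Lambda$ and $\Gamma^2\geq2\Lambda\min\{L,2n/\Gamma\}$. Then $\Gamma=O(\min\{(n\log n)^{1/3},\sqrt L\log n\})$. The numbers
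$$
   h=\min\{L,2n/\Gamma\},\qquad\theta=\Lambda/\Gamma,\qquad\delta=\Gamma/(2n)
$$
satisfy
\begin{equation}\label{eq.parameters}
   \theta\leq1,\qquad\theta h\leq\Gamma/2,\qquad\delta\theta=\Lambda/(2n).
\end{equation}

The rule works in \emph{phases} and forgets everything between them. Within a phase we count time from $0$, so that $Z^0$ is the blocked set at its beginning. An arc $a$ is \emph{known} at time $k$ if $a\in Z^0\cup\ldots\cup Z^k$. In that case let $\tau\leq k$ be the last time with $a\in Z^\tau$, and put
$$
  I_a^k=\{i\mid\tau<i\leq k,\;P^i_a=-1\},\qquad J_a^k=\{i\mid\tau<i\leq k,\;P^i_a=+1\}.
$$
Write $w(I)=\sum_{i\in I}w_i$. If $\alpha_1,\alpha_2,\ldots$ are the unobserved amounts of the phase, the residual capacity of $a$ at time $k$ is $\alpha(I_a^k)-\alpha(J_a^k)$.

\medskip
The rule tries to refute the hypothesis that the amounts have been small compared with the gap. For $k\leq8n$, let $W_k$ consist of the vectors $w\in\R_+^N$ with $w_1+\ldots+w_N=1$ that satisfy the following conditions for all $0\leq i\leq k$.
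\begin{itemize}
\item[(A)] There is some $y\in\cV$ with $y_r=\Gamma$ and $y_a\leq w(I_a^i)-w(J_a^i)$ for all arcs $a$ known at time $i$.
\item[(B)] If $i\geq1$ and $b=b_i$ is known at time $i-1$, then $w(I_b^{i-1})=w(J_b^{i-1})+w_i$.
\end{itemize}
These sets are polytopes with $W_0\supseteq W_1\supseteq\ldots$. Let $H(w)=\sum_iw_i\ln w_i$ be the negative entropy, and let $\mu_k\in[-\ln N,0]$ be its minimum on $W_k$ if $W_k\neq\emptyset$. While the flow is not optimal, the \emph{entropy rule} proceeds at time $k$ as follows.
\begin{enumerate}
\item If $W_k$ is empty, begin a new phase.
\item Otherwise find $w^k\in W_k$ with $H(w^k)\leq\mu_k+1/(32n)$ and $w^k_{k+1}=\ldots=w^k_N$.
\item Augment along a $u$-shortest path $P^{k+1}$, where
$$
  u_a=\begin{cases}\big(w^k(I_a^k)-(1+\theta)\,w^k(J_a^k)\big)^+&\mbox{if $a$ is known at time $k$,}\\ \infty&\mbox{otherwise.}\end{cases}
$$
\end{enumerate}
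The equalities in Step 2 can always be achieved. Indeed, (A) and (B) do not involve the last $N-k$ coordinates, and averaging these does not increase $H$.

\subsection{Analysis of a phase}

\begin{lemma}\label{l.progress}
If a phase begins with gap $\gamma>0$ and $W_k$ is empty, then $\alpha_1+\ldots+\alpha_k>\gamma/(\Gamma+1)$.
\end{lemma}

\begin{pf}
Suppose not. Put $w_i=(\Gamma+1)\alpha_i/\gamma$ for $i\leq k$ and extend this to a probability vector $w\in\R_+^N$. Condition (B) holds because each amount is the residual capacity of its bottleneck.

Let $f$ be the flow at a time $i\leq k$, let $\gamma_i\geq\gamma\Gamma/(\Gamma+1)$ be its gap, and let $f^*$ be optimal. Then $y=\Gamma(f^*-f)/\gamma_i$ has $y_r=\Gamma$, and every known arc satisfies
$$
  y_a\leq\frac{\Gamma}{\gamma_i}\,\rho_a(c,f)\leq\frac{\Gamma+1}{\gamma}\,\rho_a(c,f)=w(I_a^i)-w(J_a^i).
$$
So (A) holds as well and $w\in W_k$, a contradiction.
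\end{pf}

\begin{lemma}\label{l.margin}
The path $P^{k+1}$ is augmenting, each of its arcs has $u_a\geq\delta$, and at most $h$ of its arcs are known at time $k$.
\end{lemma}

\begin{pf}
We use induction on $k$. If $i\in J_a^k$, then $a\in P^i$ and $a$ was known at time $i-1$. So each $i$ lies in at most $h$ of the sets $J_a^k$, which gives $\sum_aw^k(J_a^k)\leq h$.

Take the vector $y$ that (A) provides for $w^k$ and $i=k$. We have $(y_a-u_a)^+\leq\theta\,w^k(J_a^k)$ for known arcs and $(y_a-u_a)^+=0$ for the others. By (\ref{eq.parameters}), Lemma~\ref{l.short} applies with $\beta\geq\Gamma-\theta h\geq\Gamma/2$. Hence $P^{k+1}$ has length at most $2n/\Gamma=1/\delta$, and its arcs have $u_a\geq\delta$.

Blocked arcs have $u_a=0$, so the path is augmenting. Known arcs have $u_a\leq1$, so the path contains at most $2n/\Gamma$ of them. It contains at most $L$ arcs in any case.
\end{pf}

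\begin{lemma}\label{l.phase}
A phase consists of at most $8n$ augmentations.
\end{lemma}

\begin{pf}
Suppose that time $8n$ is reached with $W_{8n}\neq\emptyset$, and let $w^0,\ldots,w^{8n}$ be as in Step 2. We estimate the sum of the numbers
$$
   D_k=\sum_{i=1}^N\Big(\sqrt{w_i^{k-1}}-\sqrt{w_i^k}\Big)^2\qquad(k=1,\ldots,8n)
$$
from both sides.

\medskip
The inequality $(1+x)\ln(1+x)+(1-x)\ln(1-x)\geq x^2$ for $|x|\leq1$ implies, for $p,q\geq0$ not both zero,
$$
  p\ln p+q\ln q-(p+q)\ln\frac{p+q}{2}\;\geq\;\frac{(p-q)^2}{2(p+q)}\;\geq\;\frac{(\sqrt p-\sqrt q)^2}{2}.
$$
We apply this to each coordinate. As the midpoint of $w^{k-1}$ and $w^k$ lies in $W_{k-1}$, we obtain
$$
  D_k/2\;\leq\;H(w^{k-1})+H(w^k)-2\mu_{k-1}\;\leq\;\mu_k-\mu_{k-1}+1/(16n).
$$
Summation gives
\begin{equation}\label{eq.upper}
   D_1+\ldots+D_{8n}\leq2\ln N+1\leq3\ln N .
\end{equation}

\medskip
There are fewer than $2n$ arcs, and every bottleneck becomes known. So for at least $6n$ indices $k$, the bottleneck $b=b_k$ is already known at time $k-1$. Fix such a $k$ and consider the disjoint sets $I=I_b^{k-1}$ and $J=J_b^{k-1}\cup\{k\}$. Put $p=w^{k-1}(I)$ and $q=w^{k-1}(J)$.

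Step 2 ensures $w^{k-1}_k\leq1/(8n)\leq\delta/4$. Lemma~\ref{l.margin} therefore yields $p-(1+\theta)q\geq\delta/2$, and in particular
$$
   p-q\geq\frac{\delta}{2}\qquad\mbox{and}\qquad\frac{p-q}{p}\geq\frac{\theta}{1+\theta}\geq\frac{\theta}{2}.
$$
By (B), on the other hand, $w^k(I)$ and $w^k(J)$ have a common value $x$. The Euclidean triangle inequality, used on the coordinates in $I$ and on those in $J$, shows
$$
  D_k\geq(\sqrt p-\sqrt x)^2+(\sqrt q-\sqrt x)^2\geq\frac{(\sqrt p-\sqrt q)^2}{2}\geq\frac{(p-q)^2}{8p}\geq\frac{\delta\theta}{32}=\frac{\Lambda}{64n}.
$$
These $6n$ indices contribute at least $3\Lambda/32\geq3\log_2N$, which contradicts (\ref{eq.upper}).
\end{pf}

\paragraph{Proof of Theorem~\ref{t.poly}.}
By Lemmas~\ref{l.progress} and~\ref{l.phase}, each phase uses at most $8n$ augmentations and multiplies the gap by at most $1-1/(\Gamma+1)$. So $\lceil(\Gamma+1)\ln(1/\varepsilon)\rceil$ phases suffice. For capacities in $\{0,\ldots,U\}$ we have $\opt(c)<nU$. With $\varepsilon=1/(nU)$ the gap is thus less than $1$, and the flow is optimal.

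\medskip
It remains to implement the rule. The set $W_k$ is the projection of a polyhedron with $O(n^2)$ variables and constraints, whose coefficients are $0$, $\pm1$ and $\Gamma$. The piecewise linear interpolation of $x\ln x$ at the multiples of $1/m$ is convex and has error at most $1/(em)$ on $[0,1]$. Take $m=64nN$ and round the coefficients of its linear pieces within $1/(4m)$. Their maximum is a convex function within $1/m$ of $x\ln x$. Minimizing the resulting approximation of $H$ over $W_k$ is a linear program of size polynomial in $n$, and it has error at most $2N/m=1/(32n)$. This settles Steps 1 and 2.

For Step 3, minimize $\sum_{a:\,u_a>0}y_a^+/u_a$ over the vectors $y\in\cV$ with $y_r=1$ and with $y_a\leq0$ whenever $u_a=0$. This is again a linear program, and every path of finite length is feasible for it. So each path in a conformal decomposition of an optimal solution is $u$-shortest. Such a decomposition can be found in polynomial time by linear algebra.\hfill$\diamond$

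\section{Inconsistent bottlenecks}\label{sec:game}
The usual proof of the bound $|V|\cdot|E|$ uses only two facts about an augmentation: it blocks an arc of the path, and it unblocks only arcs opposite to those of the path. The bound therefore also holds in the following \emph{game} on a directed graph.

Initially, the backward arcs are blocked. In each move, the player selects an augmenting path $P$. All arcs opposite to those of $P$ become unblocked, and an adversary blocks one arc of $P$. The game ends when no augmenting path is left. The answers of the adversary need not fit any capacity vector.

An adaptive version of Zadeh's construction~\cite{Zad72} shows that these two facts alone cannot give a better bound for any rule.

\begin{proposition}\label{p.game}
For every $m$ there is a directed graph with $2m$ vertices and $O(m^2)$ edges on which the adversary can force every player to make $\Omega(m^3)$ moves.
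\end{proposition}

\begin{pf}
Take complete directed graphs on two disjoint $m$-sets $V_1\ni s$ and $V_2\ni t$, and add all edges from $V_1$ to $V_2$. Note that two opposite arcs are never blocked at the same time. The adversary plays in stages of \emph{size} $q=m,m-2,\ldots$, as long as $q\geq5$. During a stage it maintains
\begin{itemize}
\item[(i)] sets $X\ni x$ and $Y\ni y$ of size $q$, one in $V_1$ and the other in $V_2$, inside which all forward arcs are unblocked;
\item[(ii)] vertex-disjoint unblocked directed paths $S$ from $s$ to $x$ and $T$ from $y$ to $t$, which meet $X\cup Y$ only in $x$ and $y$.
\end{itemize}
A \emph{link} is an unblocked arc from $X\setminus\{x\}$ to $Y\setminus\{y\}$. Each stage will begin with at least $(q-1)^2-(q+2)>q$ links. For the first stage, take $X=V_1$, $Y=V_2$, $x=s$ and $y=t$.

While there is a link, there is an augmenting path. Every augmenting path has an arc leaving $V(S)\cup X$, and the adversary blocks such an arc. This preserves (i) and (ii) and destroys at most one link. The stage ends when exactly $q$ links are left, which takes at least $q^2-4q-1$ moves.

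The remaining links form a simple bipartite graph with $q$ edges and $q-1$ vertices on each side. So two of them, say $(v,v')$ and $(z,z')$, are disjoint. Append $(x,v),(v,v')$ to $S$ and put $(z,z'),(z',y)$ in front of $T$. The next stage uses
$$
   X'=Y\setminus\{y,z'\},\quad x'=v',\qquad Y'=X\setminus\{x,v\},\quad y'=z,
$$
which satisfy (i) and (ii) with size $q-2$. An arc from $X'\setminus\{x'\}$ to $Y'\setminus\{y'\}$ can only be blocked if its opposite is one of the $q$ old links. Hence there are at least $(q-3)^2-q$ new links, as required. Summation over the stages gives $\Omega(m^3)$ moves.
\end{pf}

\section*{Final remarks}
For flows in a directed graph $G=(V,E)$ we have $n=|E|$ and $L<|V|$. With polynomially bounded integral capacities, the Edmonds-Karp bound $|V|\cdot|E|$ thus drops to $O(|E|\log|E|)$ for the centroid rule. For the entropy rule it drops to $|E|\cdot\min\{|E|^{1/3},|V|^{1/2}\}$, up to logarithmic factors. These bounds count augmentations. They do not improve the running time of max-flow algorithms that read the capacities.

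\medskip
With $\Delta=1$, Theorem~\ref{t.lp} covers minimum cost flows and co-flows. If the costs are integers of absolute value at most $C$, then $O(|E|\log(|E|UC))$ obliviously chosen cycles or cuts suffice. For comparison, the weakly polynomial bound for minimum mean cycle canceling~\cite{GT89}, which is also oblivious, is $O(|V||E|\log(|V|C))$.

\medskip
Two questions remain open. Can the bound of Theorem~\ref{t.main} be reached by a polynomial-time oblivious rule? And is there an oblivious rule that finds an exact maximum flow in $o(n^2)$ augmentations for all real capacities?

\end{document}
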